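# The quantum reverse Shannon theorem with an arbitrary pure entangled state, and the error staircase for ebits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum reverse Shannon theorem simulates a channel by communicating at its entanglement-assisted capacity, provided that the sender and receiver hold a suitable entangled state. We determine what they can do with any other pure state. For every finite-dimensional channel and every shared pure state of finite Schmidt rank, supplemented by free ebits, we find the least diamond-norm error of a simulation, with or without coherent feedback. The result is tight up to an arbitrarily small change of rate and an exponentially small additive term. The error is the value of a classical transport problem on the line, in which the channel enters only through single-letter entropies.

With ebits alone and rates above capacity, the limiting error is, away from its jumps, a staircase with values in $\{0,\frac12,\frac23,\frac34,\dots\}$. This proves the conjecture of Bennett, Devetak, Harrow, Shor and Winter that their entanglement-spread converse holds for all errors below $\frac12$. It also shows that $\frac12$ cannot be improved whenever their bound exceeds the capacity. We characterize the sequences of pure states that support the reverse Shannon theorem, and show that a sequence supports it for all channels as soon as it does so for one qutrit channel. Finally, when back communication at a finite rate supplies the missing spread, a non-feedback simulation with vanishing error needs exactly three messages.

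## I. Introduction

### A. Motivation

The quantum reverse Shannon theorem (QRST) [1], [2] states that $n$ uses of a quantum channel can be simulated with shared entanglement and $nC_E+o(n)$ classical bits (cbits), where $C_E$ is the entanglement-assisted capacity. Bennett, Devetak, Harrow, Shor and Winter [1] discovered that the kind of entanglement matters. Different inputs consume different numbers of ebits. The ebits left over then record which input was used, and this decoheres superpositions of inputs.

Embezzling states [3] hide that record. With ebits alone, extra communication is needed to create *entanglement spread*. For simulations with coherent feedback, the total rate found in [1] is
$$C_E+\Delta_{\rm sim}=\max_\rho H(B)_\rho-\min_\sigma H(B|R)_\sigma. \tag{1}$$

This leaves three questions.

1. The converse to (1) was proved for errors below a small constant such as $10^{-4}$, and conjectured for all errors below $\frac12$ [1, Sec. IV-E]. What is the error at lower rates? Is there a strong converse?
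2. Ebits and embezzling states are two extremes. What can be done with a given state in between, and which states make the QRST true?
3. The protocol of [1] with back communication sends a small register from Alice to Bob, back, and forward again. Is this round trip necessary?

Later work has sharpened the QRST in other directions, including error exponents [4], second-order terms [5] and the strong converse exponent [6]. There the protocol may choose its own entangled state. Here we fix the state, and answer the three questions with one formula.

### B. Terminology

All systems are finite-dimensional and logarithms are base 2. A channel $\mathcal N$ from $A$ to $B$ has an isometric extension $U:A\to BE$ and a complementary channel $\hat{\mathcal N}$ from $A$ to $E$. For an input $\rho$ with purification $|\psi_\rho\rangle^{RA}$, entropies refer to $|\Psi_\rho\rangle=U|\psi_\rho\rangle$. Thus
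$$H(B|R)_\rho=H(E)_\rho-H(R)_\rho,\qquad C_E=\max_\rho\{H(B)_\rho-H(B|R)_\rho\}.$$
We write $|\Phi_D\rangle$ for the maximally entangled state of rank $D$.

Alice and Bob share a pure state $\varphi$ of finite Schmidt rank and any finite number of ebits. They apply local operations and send cbits according to a fixed schedule. A qubit can be sent by teleportation and counts as two cbits. In a *non-feedback* simulation, Alice receives $A^n$, Bob outputs $B^n$, and the target is $\mathcal N^{\otimes n}$. In a *feedback* simulation, Alice also outputs $E^n$, and the target is $U^{\otimes n}$. Statements apply to both tasks unless we say otherwise.

The *error* is half the diamond-norm distance to the target, so it lies in $[0,1]$. We write $\epsilon_n(C,\varphi)$ for the infimum of the error over protocols with one message, of at most $nC$ cbits, from Alice to Bob.

If $|\varphi\rangle=\sum_i\sqrt{p_i}|i,i\rangle$, its *spectrum* $\mu_\varphi$ is the law of the variable $T$ that equals $-\log p_i$ with probability $p_i$. Its *spread* is $\log\operatorname{rank}+\log\max_ip_i$, as in [7]. Adding ebits translates the spectrum.

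A quantity is *negligible* if it is at most $2^{-\gamma n}$ for all large $n$. Here $\gamma>0$ and the threshold on $n$ may depend on the channel, the rates and the slack parameters $\delta,\eta$. They never depend on $\varphi$, the input or the protocol.

### C. Overview of results

Each input permits an interval of entanglement consumptions, which we call its window. Consuming entanglement moves the spectrum of $\varphi$ to the left. A simulation succeeds to the extent that the moved spectra of different inputs can be made to overlap, and Theorem 3 shows that this description is exact.

For ebits the spectrum is a point, and the problem becomes one of counting disjoint windows (Theorem 4). Other spectra lead to a criterion for the QRST (Theorem 5) and to exact error tradeoffs (Theorem 6). These settle the number of messages (Theorem 7).

## II. Statement of results

### A. The QRST for an arbitrary pure state

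**Definition 1.** The *window* of an input $\rho$ at rate $C$ is
$$J_\rho(C)=\big[\,H(B)_\rho,\ C+H(B|R)_\rho\,\big].$$
It has length $C-I(R;B)_\rho$, and is empty if this is negative. For feedback simulation, all inputs form one *class*. For non-feedback simulation, two inputs are in the same class if they have the same image under $\hat{\mathcal N}$.

Informally, $nH(B)$ ebits are needed to carry Bob's output, and each spare cbit can destroy one more. Classes are the sets of inputs whose mutual coherence must be preserved.

All distributions below are finitely supported on $\mathbb R$, and $F(\nu,\nu')=\sum_\ell\sqrt{\nu(\ell)\nu'(\ell)}$.

**Definition 2.** For a compact interval $J$, a *$J$-kernel* is a Markov kernel that moves each point $t$ to finitely many points $t-s$ with $s\in J$. Let $\mu\ominus J$ be the set of images of $\mu$ under $J$-kernels. Put
$$f_J(\mu,\nu)=\sup_{\nu'\in\mu\ominus J}F(\nu,\nu'),\qquad f_\emptyset=0,$$
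and
$$P_n(C,\mu)=\inf_{\text{classes }\mathcal F}\ \sup_\nu\ \inf_{\rho\in\mathcal F}\ f_{nJ_\rho(C)}(\mu,\nu)^2. \tag{2}$$

The block length appears in (2) only as a scale factor. We will use three elementary properties.

- **(T1)** $P_n$ is nondecreasing in $C$. It is unchanged by translating $\mu$, or by translating all the windows together.
- **(T2)** If $\mu$ and $\mu'$ have a coupling that moves mass by at most $x$, then $P_n(C,\mu')\le P_n(C+2x/n,\mu)$. This follows by composing kernels and using (T1).
- **(T3)** $|f_J(\mu,\nu)-f_J(\mu',\nu)|\le\|\mu-\mu'\|_1^{1/2}$. This follows by applying the same kernel to $\mu$ and $\mu'$.

**Theorem 3 (QRST with an arbitrary pure state).** *Fix $\mathcal N$ and $C,\delta>0$. There is $\gamma>0$ such that, for all large $n$ and all $\varphi$, the following hold.*

*(a) Simulation:*
$$\epsilon_n(C,\varphi)\le 1-P_n(C-\delta,\mu_\varphi)+2^{-\gamma n}.$$

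*(b) Back communication: If $C_E+\delta\le C_1\le C$, the same bound is achieved with three messages (Alice, Bob, Alice), using at most $nC_1$ forward and $n(C-C_1)$ backward cbits.*

*(c) Converse: Every protocol with at most $nC$ cbits in total, in any number of rounds, has error at least*
$$1-P_n(C+\delta,\mu_\varphi)-2^{-\gamma n}.$$

### B. Ebits alone

Write $\epsilon_n(C)$ for the error when $\varphi$ is a product state. Define
$$C_*=\max\{H(B)_\rho-H(B|R)_\sigma:\ \rho,\sigma\text{ in the same class}\}.$$
For feedback simulation this is the rate (1).

For $C>C_E$, let $k(C)$ be the largest number of pairwise disjoint windows within one class. The windows lie in a bounded set and have length at least $C-C_E$. So $k$ is a finite, nonincreasing step function.

**Theorem 4 (Error staircase).**

*(a) At every $C>C_E$ where $k$ is continuous, exponentially fast in $n$,*
$$\epsilon_n(C)\longrightarrow 1-\frac1{k(C)}.$$

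*(b) The limit is $0$ for $C>C_*$, and is $\frac12$ for $\frac12(C_E+C_*)<C<C_*$. At any total rate $C<C_*$, ebit-assisted protocols have error at least $\frac12-o(1)$, even with interaction.*

*(c) Suppose that some class contains both a capacity-achieving input and a pair attaining $C_*$, and that $C_*>C_E$. For feedback simulation this just means $\Delta_{\rm sim}>0$. Then $k(C)\to\infty$ as $C\downarrow C_E$, so the staircase has infinitely many steps.*

Part (b) proves the conjecture of [1]. It also shows that the strong converse at $C_*$ is false whenever $C_*>C_E$.

*Example.* The clueless Eve channel $\mathcal N_d$ of [1], for $d\ge2$, is given by
$$U|0\rangle=d^{-1/2}\sum_{i=1}^d|i\rangle^B|i\rangle^E,\qquad U|i\rangle=|0\rangle^B|i\rangle^E\quad(1\le i\le d).$$
The inputs $\rho_p=p|0\rangle\langle0|+\frac{1-p}d\sum_{i\ge1}|i\rangle\langle i|$ all give Eve the state $I/d$. With $h$ the binary entropy, their windows are
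$$J_{\rho_p}(C)=\big[\,p\log d+h(p),\ p\log d+C-h(p)\,\big]. \tag{3}$$
The functions $I(R;B)$, $H(B)$ and $-H(B|R)$ are concave in the input and invariant under unitaries fixing $|0\rangle$, so each is maximized on this family. Hence, for both tasks,
$$C_E=2,\qquad C_*=\log\frac{(d+1)^2}d>2,$$
and part (c) applies. (The value $C_E=1$ stated in [1] should be 2, in agreement with [8].)

### C. Other entangled states

Say that a sequence $(\varphi_n)$ *supports the QRST* for a given channel and task if $\epsilon_n(C,\varphi_n)\to0$ for every $C>C_E$.

**Theorem 5 (States that support the QRST).** *For pure states $\varphi_n$ with spectra $\mu_n$, the following are equivalent.*

*(a) The sequence supports the QRST for every channel, with and without feedback.*

*(b) It supports the non-feedback QRST for the qutrit channel $\mathcal N_2$.*

*(c) For all $0<x<y$, there are $\nu_n\in\mu_n\ominus[nx,ny]$ with $\|\nu_n-\mu_n\|_1\to0$.*

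Condition (c) is a coarse form of embezzlement. The spectrum must be almost unchanged by a displacement of any prescribed size of order $n$.

In the next two theorems we assume $C_E<C<C_*$ and put $\Delta=C_*-C$. We call $C$ *high* if $C>\frac12(C_E+C_*)$.

**Theorem 6 (Tradeoffs between error and spread).**

*(a) Limited spread: Let $S>0$ and $m=\lfloor S/\Delta\rfloor$. Let $e_n$ be the infimum of $\epsilon_n(C,\varphi)$ over states of spread at most $nS$. Then*
$$\sin^2\frac{\pi}{2m+4}\le\liminf e_n\le\limsup e_n\le\Big(\frac{\pi\Delta}{2S}\Big)^2.$$
*If $C$ is high and $S/\Delta$ is not an integer, then $e_n$ converges to the left-hand side.*

*(b) Tensor powers: Let $\chi$ be a pure state whose spectrum has variance $V>0$, and let $N_n/n^2\to\tau\in(0,\infty)$. Then*
$$\liminf\epsilon_n(C,\chi^{\otimes N_n})\ge\tfrac12\big(1-e^{-\Delta^2/(8\tau V)}\big).$$
*If $C$ is high, the error converges to the right-hand side.*

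The two bounds in (a) have ratio tending to 1 as $S\to\infty$. The lower bound covers every state of Schmidt rank at most $2^{nS}$.

### D. Back communication

**Theorem 7 (Number of messages).** *Consider non-feedback simulation with ebits, $nC$ forward cbits and $nS$ backward cbits, where $S>0$.*

*(a) Alice, then Bob: The optimal error is $\epsilon_n(C)\ge\frac12-o(1)$.*

*(b) Bob, then Alice: The optimal error obeys all the conclusions stated for $e_n$ in Theorem 6(a). In particular, it is bounded away from zero.*

*(c) Alice, Bob, Alice, or any longer exchange containing this pattern: If $k$ is continuous at $C+S$, the optimal error tends to $1-1/k(C+S)$. It tends to zero if $S>\Delta$.*

For example, if $C$ is high and $\Delta<S<2\Delta$, the three limiting errors are $\frac12$, $\frac14$ and $0$. A feedback simulation also gives a non-feedback one. So for the clueless Eve channel, the round trip in [1] is necessary for both tasks.

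### E. Relation to other work

Spread was developed in [7], [9], [10]. The closest result to Theorem 3 is due to Coudron and Harrow [11]. They bound the communication needed to convert one known pure state into another by an $\ell_\infty$ earth mover's distance between spectra. We take the transport viewpoint from them. Their bounds lose constant factors in the communication and do not give the exact fidelity. Our problem also requires optimizing the discarded state jointly over all inputs.

Leung, Toner and Watrous [12] showed that the error of a coherent state-exchange game is at best inverse quadratic in the number of shared qubits. They describe the sine profile used in Theorem 6(a), and credit it to Shor. Embezzling families are characterized in [13], and embezzlement is related to translation invariance of spectra in [14].

Our protocol uses the Schur-basis types of [1], post-selection [15], and a random-unitary measurement as in remote state preparation [16]. Our converse uses a domination argument of the kind in [17], and a duality familiar from entropy-transport problems [18].

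## III. Simulation of quantum channels

This section proves parts (a) and (b) of Theorem 3. Put $\eta=\delta/20$.

### A. Consuming a prescribed number of ebits

**Lemma 8.** *Let $K:A\to B\otimes E$ with $B\subseteq\mathbb C^{2^s}$ and $\|K\|\le2$. Put $\Gamma=\|\operatorname{Tr}_BKK^\dagger\|$. Suppose $0<\theta\le1$ and*
$$N>9\cdot2^s\,\Gamma\,\theta^{-2}\ln(2^s\dim A).$$
*Then there are unitaries $G_1,\dots,G_N$ on $\mathbb C^{2^s}$ and operators $X_b:A\otimes\mathbb C^{2^s}\to E$ such that, for all $|a\rangle$ and $b$,*
$$(X_b\otimes G_b^\dagger)\,|a\rangle|\Phi_{2^s}\rangle=K|a\rangle,\qquad \frac1N\sum_bX_b^\dagger X_b\le K^\dagger K\otimes I+\theta I.$$

*Proof.* Define $X|a\rangle|i\rangle=2^{s/2}\langle i|^BK|a\rangle$ and $X_b=X(I\otimes G_b^T)$. The first identity holds for any unitaries.

Now choose the $G_b$ independently from Haar measure. Then $\mathbb E X_b^\dagger X_b=K^\dagger K\otimes I$. Since $XX^\dagger=2^s\operatorname{Tr}_BKK^\dagger$, we have $\|X_b^\dagger X_b\|=2^s\Gamma$ and $\mathbb E(X_b^\dagger X_b)^2\le4\cdot2^s\Gamma I$.

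The matrix Bernstein inequality [19] concerns independent, centered, Hermitian $D\times D$ matrices $Y_b\le\xi I$ with $\|\sum_b\mathbb EY_b^2\|\le v$. It states that the top eigenvalue of $\sum_bY_b$ reaches $x$ with probability at most $D\exp(-x^2/(2v+2\xi x/3))$. Take $\xi=2^s\Gamma$, $v=4N\xi$ and $x=N\theta$. The probability is at most $De^{-N\theta^2/9\xi}<1$. ∎

### B. Quantum types

Let $\Pi_\lambda$ be the Schur–Weyl projectors on $n$ copies of a system, and let $h_\lambda$ be the entropy of the normalized partition $\lambda/n$. We use these standard facts [1, Sec. IV-C].

- There are $\operatorname{poly}(n)$ projectors, and they commute with every permutation-invariant operator.
- $\operatorname{Tr}\Pi_\lambda\le\operatorname{poly}(n)2^{nh_\lambda}$.
- Every nonzero eigenvalue of a permutation-invariant positive operator supported in $\Pi_\lambda$ has multiplicity at least $2^{nh_\lambda}/\operatorname{poly}(n)$.
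- If $|h_\lambda-H(\sigma)|>\eta$, then $\operatorname{Tr}\Pi_\lambda\sigma^{\otimes n}$ is negligible.

By [15], every permutation-invariant state is at most $\operatorname{poly}(n)$ times a mixture of tensor powers. Hence every permutation-invariant $X\ge0$ satisfies
$$\|X\|\le\operatorname{poly}(n)\max_\rho\operatorname{Tr}X\rho^{\otimes n}. \tag{4}$$

**Lemma 9.** *There are finitely many classes $\mathcal F_j$, independent of $n$, with the following property. For large $n$ there are a POVM $\{\Omega_j\}$ on $E^n$, operators $K_{j\lambda}:A^n\to(\operatorname{ran}\Pi_\lambda)\otimes E^n$ and inputs $\rho_{j\lambda}\in\mathcal F_j$, for some set of pairs $(j,\lambda)$, such that*
$$\Big\|\sum_\lambda K_{j\lambda}-\sqrt{\Omega_j}\,U^{\otimes n}\Big\|\ \text{ is negligible for each }j. \tag{5}$$
*Moreover, with entropies evaluated at $\rho_{j\lambda}$,*
$$\operatorname{Tr}\Pi_\lambda\le2^{n(H(B)+3\eta)},\qquad\|\operatorname{Tr}_{B^n}K_{j\lambda}K_{j\lambda}^\dagger\|\le2^{-n(H(B|R)-5\eta)}. \tag{6}$$
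*For feedback simulation there is only one $j$, and $\Omega_j=I$.*

*Proof.* We first construct the POVM for non-feedback simulation. By compactness, each $\omega$ in the image of $\hat{\mathcal N}$ has a radius $r_\omega>0$ with this property: if $\|\hat{\mathcal N}(\rho)-\omega\|_1\le2r_\omega$, then some input in the class over $\omega$ has $H(R),H(B),H(E)$ within $\eta$ of those of $\rho$. Cover the image with finitely many balls of radius $r_{\omega_j}$ about points $\omega_j$, and let $\mathcal F_j$ be the class over $\omega_j$.

Measure each copy of $E$ with a fixed informationally complete POVM, and form an estimate $\hat\omega$ from the frequencies. Output a $j$ minimizing $\|\hat\omega-\omega_j\|_1-r_{\omega_j}$. This defines a permutation-invariant POVM $\{\Omega_j\}$. By Hoeffding's inequality, outcome $j$ has negligible probability on $\hat{\mathcal N}(\rho)^{\otimes n}$ unless $\|\hat{\mathcal N}(\rho)-\omega_j\|_1\le2r_{\omega_j}$.

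For both tasks, let $\alpha,\lambda,\kappa$ label the projectors on $A^n,B^n,E^n$, and put
$$K_{j\alpha\lambda\kappa}=(\Pi_\lambda\otimes\sqrt{\Omega_j}\,\Pi_\kappa)\,U^{\otimes n}\,\Pi_\alpha.$$
Call the quadruple *typical* if some input in $\mathcal F_j$, its *witness*, has $H(R),H(B),H(E)$ within $2\eta$ of $h_\alpha,h_\lambda,h_\kappa$.

For $K=K_{j\alpha\lambda\kappa}$, the quantity $\operatorname{Tr}K^\dagger K\rho^{\otimes n}$ is at most the probability of each one of the outcomes $j,\alpha,\lambda,\kappa$ on input $\rho^{\otimes n}$. This uses $\Pi_\alpha\rho^{\otimes n}\Pi_\alpha\le\rho^{\otimes n}$. If the quadruple is atypical, then for every $\rho$ one of these four probabilities is negligible. By (4), $\|K\|$ is negligible.

Let $K_{j\lambda}$ be the sum of the typical terms with given $j,\lambda$, omitting pairs that have none. This proves (5).

Next,
$$\operatorname{Tr}_{B^n}KK^\dagger\le\sqrt{\Omega_j}\,\Pi_\kappa\hat{\mathcal N}^{\otimes n}(\Pi_\alpha)\Pi_\kappa\sqrt{\Omega_j}.$$
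The operator between the square roots is permutation-invariant and has trace at most $\operatorname{Tr}\Pi_\alpha$. Its norm is therefore at most $\operatorname{poly}(n)2^{-n(h_\kappa-h_\alpha)}$. Let $\rho_{j\lambda}$ be a witness for the term of $K_{j\lambda}$ with the least $h_\kappa-h_\alpha$. Since there are $\operatorname{poly}(n)$ terms, (6) follows. ∎

### C. Reduction to flat spectra

From now on, $\mu$ is the law of $\lfloor T\rfloor$. We call $t=\lfloor-\log p_i\rfloor$ the *level* of the Schmidt index $i$.

**Lemma 10.** *There is a function $r:\mathbb Z\to\mathbb Z$, nonnegative on the support of $\mu$, with*
$$|r(t)-r(\ell)-(t-\ell)|\le1+|t-\ell|/n, \tag{7}$$
*such that $4n\eta+O(1)$ forward cbits and free ebits convert $\varphi$, with negligible error, into*
$$\sum_t\sqrt{\mu(t)}\,|t,t\rangle|\Phi_{2^{r(t)}}\rangle. \tag{8}$$

*Proof.* Put $\bar\mu(t)=\sum_{t'}\mu(t')2^{-|t-t'|/n}$. Then $\bar\mu\ge\mu$, $\sum_t\bar\mu(t)\le4n$, and $\log\bar\mu$ is $1/n$-Lipschitz. Set
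$$r(t)=t+\lceil\log\bar\mu(t)+n\eta\rceil.$$
This gives (7). On the support of $\mu$ we have $\mu(t)>2^{-t-1}$, so $r(t)\ge0$.

Call a level *good* if $\bar\mu(t)\le2^{n\eta}\mu(t)$. The other levels have total mass at most $4n2^{-n\eta}$. For $i$ in a good level $t$, put
$$x_i=2^{r(t)}p_i/\mu(t)\in[2^{n\eta-1},2^{2n\eta+1}],\qquad N_i=\lfloor x_i\rfloor.$$
The $N_i$ within that level sum to at most $2^{r(t)}$.

Controlled on $i$, Alice prepares $\Phi_{N_i}$ and teleports half of it. Both parties relabel their basis vectors in level $t$ as distinct vectors of $|t\rangle\otimes\mathbb C^{2^{r(t)}}$. Indices in the other levels are sent to an orthogonal space.

A good index contributes at least $N_i\mu(t)2^{-r(t)}\ge p_i(1-2^{1-n\eta})$ to the overlap with (8). ∎

We now append $O(n)$ ebits, which adds a constant to $r$. This makes $r$ nonnegative at all the levels used below.

### D. The protocol

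Put $P=P_n(C-\delta,\mu_\varphi)-2^{-n}$. We may assume $P>0$.

*The transport plan.* By (2), for each $j$ there is a distribution whose fidelity with some member of $\mu_\varphi\ominus nJ_{\rho_{j\lambda}}(C-\delta)$ is at least $\sqrt P$, for every $\lambda$. Round all initial and final positions down to integers, and subtract $\lceil4n\eta\rceil$ from the final positions. This does not decrease $F$.

We obtain distributions $\nu_j$ on $\mathbb Z$, and distributions $w_{j\lambda}(t,\ell)$ on $\mathbb Z^2$ with marginals $\mu$ and $\nu_{j\lambda}$, such that $F(\nu_j,\nu_{j\lambda})\ge\sqrt P$. By (7), on the support of $w_{j\lambda}$ the number $s=r(t)-r(\ell)$ satisfies
$$n(H(B)+3\eta)\le s\le n(C+H(B|R)-16\eta)+O(1), \tag{9}$$
with entropies evaluated at $\rho_{j\lambda}$.

Put $c=\lceil n(C-7\eta)\rceil$. By (6), Lemma 8 applies to $K_{j\lambda}$, with $N=2^c$ and $\theta=2^{-n\eta}$, whenever
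$$n(H(B)+3\eta)\le s\le c+n(H(B|R)-8\eta). \tag{10}$$
This includes the range (9). Denote the resulting operators by $X_b^{j\lambda s}$ and $G_b^{j\lambda s}$.

*Alice's operation.* She holds the input $|a\rangle$ and her half of (8), consisting of $|t\rangle$ and $r(t)$ qubits $|z\rangle$. Define
$$Y_{jb}|a\rangle|t\rangle|z\rangle=2^{-c/2}\sum_{\lambda,\ell}\sqrt{w_{j\lambda}(\ell|t)}\ |\lambda,t-\ell\rangle^M\,|\ell\rangle\,(X_b^{j\lambda s}\otimes I)|a\rangle|z\rangle.$$
Here $X_b^{j\lambda s}$ consumes the first $s$ qubits of $z$, leaving $r(\ell)$.

Different triples $(\lambda,t,\ell)$ give orthogonal outputs. Lemma 8 therefore gives
$$\sum_{j,b}Y_{jb}^\dagger Y_{jb}\le\sum_{j,\lambda}\big(K_{j\lambda}^\dagger K_{j\lambda}\otimes I+\theta I\big).$$
For fixed $j$, the ranges of the $K_{j\lambda}$ are orthogonal. So by (5), the right-hand side is at most $(1+\xi)I$ with $\xi$ negligible. The operators $(1+\xi)^{-1/2}Y_{jb}$ can thus be completed to an instrument by adding a failure outcome.

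Alice applies this instrument, sends $j$ and $b$, and teleports $M$, which has dimension $\operatorname{poly}(n)$. Together with Lemma 10, this is one message of $c+4n\eta+O(\log n)\le nC$ cbits.

*Bob's operation.* Using $M$, he replaces his copy of $t$ by $\ell$. He applies $(G_b^{j\lambda s})^\dagger$ to his first $s$ qubits and moves their contents into $\operatorname{ran}\Pi_\lambda\subseteq B^n$. Up to the factor $(1+\xi)^{-1/2}2^{-c/2}$, the state is now
$$\sum_\lambda K_{j\lambda}|a\rangle\otimes|\lambda\rangle\otimes\sum_\ell\sqrt{\nu_{j\lambda}(\ell)}\,|\ell,\ell\rangle|\Phi_{2^{r(\ell)}}\rangle\sum_t\sqrt{w_{j\lambda}(t|\ell)}\,|t-\ell\rangle.$$
The last sum is a unit vector held by Bob. Controlled on $\lambda$ and $\ell$, he rotates it to $\cos\phi_{j\lambda}|0\rangle+\sin\phi_{j\lambda}|1\rangle$, where
$$\cos\phi_{j\lambda}=\sqrt P/F(\nu_j,\nu_{j\lambda}).$$
He then erases $\lambda$, which he can compute coherently from $B^n$. The result is $\sum_\lambda K_{j\lambda}|a\rangle\otimes|\beta_{j\lambda}\rangle$, and the parties discard the second factor.

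*The error.* Let
$$|\beta_j\rangle=\sum_\ell\sqrt{\nu_j(\ell)}\,|\ell,\ell\rangle|\Phi_{2^{r(\ell)}}\rangle|0\rangle,$$
summed over the levels that occur for some $\lambda$. This vector has norm at most 1, and $\langle\beta_j|\beta_{j\lambda}\rangle=\sqrt P$ for every $\lambda$.

Project the discarded systems onto $\beta_j$ and sum over $j$ and $b$. This shows that the simulated channel dominates, in the completely positive order, the map with Kraus operators $\sqrt{P/(1+\xi)}\sum_\lambda K_{j\lambda}$. In the non-feedback case, this map is followed by the trace over $E^n$.

By (5), the dominated map is negligibly close in diamond norm to $P$ times the target. The remainder is completely positive, so its diamond norm is at most $1-P$ plus a negligible term. The error therefore obeys the same bound. This proves Theorem 3(a). ∎

### E. Using back communication

Take $c=\lceil n(C_1-7\eta)\rceil$ instead, and split $s=s_1+s_2$ with
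$$s_1=\min\{s,\ \lfloor n(C_1+H(B|R)-15\eta)\rfloor\}.$$
Since $C_1\ge C_E+20\eta$, the number $s_1$ satisfies (10). By (9), $s_2\le c_2:=\lfloor n(C-C_1)\rfloor$ for large $n$.

Alice runs the protocol above using only $s_1$ ebits, and keeps a coherent copy of $M$. Both parties can now compute $s_2$. They destroy $s_2$ further ebits as follows, using the method of [1].

Bob pads his halves of these ebits with $|+\rangle$ states to length $c_2$, measures in the computational basis, and sends the result. Alice uses it to reset her halves to $|0\rangle$. Each outcome has amplitude $2^{-c_2/2}$ in every branch, so no coherence is lost.

In a third message, Alice teleports her copy of $M$, and Bob erases it using his own. He then finishes as before. This proves Theorem 3(b). ∎

## IV. Converses

### A. Overlaps and transport

The following lemma shows that quantum interference cannot improve on classical transport.

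**Lemma 11.** *Let $\{x_\ell\}$ be pairwise orthogonal vectors with $\|x_\ell\|^2\le\nu(\ell)$, and let $\{y_t\}$ be pairwise orthogonal vectors with $\|y_t\|^2\le\mu(t)$. For any compact interval $J$, possibly empty,*
$$\Big|\sum_{\ell,t}\langle x_\ell,y_t\rangle\Big|\le f_J(\mu,\nu)+\sum_{t-\ell\notin J}|\langle x_\ell,y_t\rangle|.$$

*Proof.* Assume $J\ne\emptyset$. With $v$ ranging over positive functions on the support of $\nu$,
$$F(\nu,\nu')=\inf_v\tfrac12\sum_{\ell\in\operatorname{supp}\nu}\big[\nu(\ell)v(\ell)+\nu'(\ell)/v(\ell)\big].$$
This expression is convex in $v$. It is linear in the restriction of $\nu'\in\mu\ominus J$ to $\operatorname{supp}\nu$, which ranges over a polytope. The minimax theorem gives
$$f_J(\mu,\nu)=\inf_v\tfrac12\big[\mathbb E_\nu v+\mathbb E_\mu u_v\big],\qquad u_v(t)=\max_{\ell:\,t-\ell\in J}\frac1{v(\ell)}, \tag{11}$$
where an empty maximum is zero.

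Fix $v$ and a positive function $u\ge u_v$. The weights $m_{\ell t}=\min\{1,u(t)v(\ell)\}$ lie in $[0,1]$, and equal 1 when $t-\ell\in J$. Let $Z$ be a Cauchy variable with $\mathbb Ee^{iZx}=e^{-|x|/2}$. Then $m_{\ell t}=\mathbb E\,(u(t)v(\ell))^{1/2+iZ}$, so
$$\Big|\sum_{\ell,t}m_{\ell t}\langle x_\ell,y_t\rangle\Big|
=\Big|\mathbb E\Big\langle\sum_\ell v(\ell)^{\frac12-iZ}x_\ell,\ \sum_tu(t)^{\frac12+iZ}y_t\Big\rangle\Big|
\le\sqrt{\mathbb E_\nu v\ \mathbb E_\mu u}.$$
The terms with weights $1-m_{\ell t}$ contribute at most the sum over $t-\ell\notin J$. Now apply the arithmetic-geometric mean inequality and (11). ∎

### B. Proof of Theorem 3(c)

Put $\eta=\delta/7$. Absorb the free ebits into $\varphi$, and let $\mu$ again be the law of $\lfloor T\rfloor$. Write $|\varphi\rangle=\sum_t|\varphi_t\rangle$ according to level, so that $\|\varphi_t\|^2=\mu(t)$.

For a bipartite vector, let $\|\cdot\|_\infty$ and $\|\cdot\|_1$ be the operator and trace norms of its coefficient matrix. Then $|\langle x,y\rangle|\le\|x\|_1\|y\|_\infty$.

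*Step 1: Purifying the protocol.* Replace local operations by isometries, and each cbit by a coherent copy from sender to receiver. This gives an isometry $W$, whose discarded outputs are $Z_A$ and $Z_B$.

A coherent copy dephases the sender's marginal, so it cannot increase $\|\cdot\|_\infty$. It maps product vectors to vectors of Schmidt rank at most 2, so it increases $\|\cdot\|_1$ by at most a factor $\sqrt2$. Thus, whichever side holds the reference system,
$$\|Wy\|_\infty\le\|y\|_\infty,\qquad\|Wy\|_1\le2^{nC/2}\|y\|_1. \tag{12}$$

*Step 2: A test input.* Suppose the error is $\epsilon<1$. Take finitely many inputs $\rho_i$ in one class, with probabilities $q_i$. Feed in $\sum_i\sqrt{q_i}|i\rangle|\psi_{\rho_i}\rangle^{\otimes n}$, where the label $i$ belongs to the reference. The ideal output is
$$\Theta=\sum_i\sqrt{q_i}\,|i\rangle|\Psi_{\rho_i}\rangle^{\otimes n}.$$
Let $\tilde\Theta$ be the purified actual output. We claim that there is a unit vector $L\Theta$ with
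$$|\langle L\Theta,\tilde\Theta\rangle|\ge\sqrt{1-\epsilon},\qquad\|L\|\le2/(1-\epsilon). \tag{13}$$
For feedback simulation, $L$ appends a fixed unit vector $\beta$ on $Z_AZ_B$. In that case (13) holds because the ideal output is pure.

For non-feedback simulation, $L$ is a linear map from $E^n$ to $Z_AZ_B$. Regard $\Theta$ and $\tilde\Theta$ as matrices whose rows are indexed by the reference and $B^n$. The error bound gives
$$\tilde\Theta\tilde\Theta^\dagger\le\Theta\Theta^\dagger+Q\qquad\text{with }Q\ge0,\ \operatorname{Tr}Q\le\epsilon.$$
Douglas's lemma says that $XX^\dagger\le YY^\dagger$ implies $X=YZ$ for a contraction $Z$. Applied to $Y=(\Theta\ \ \sqrt Q)$, it gives a contraction $L_0:E^n\to Z_AZ_B$ with $\|\tilde\Theta-L_0\Theta\|\le\sqrt\epsilon$. So $\|L_0\Theta\|\ge1-\sqrt\epsilon$, and normalizing gives (13).

*Step 3: The discarded spectrum.* Let $\zeta$ be the $Z_A$ marginal of $L\Theta$. For feedback simulation, it is the marginal of $\beta$, and we put $e=0$. For non-feedback simulation, all the $\rho_i$ give Eve the same state $\omega$. Then $\zeta=\operatorname{Tr}_{Z_B}L\omega^{\otimes n}L^\dagger$, and we put $e=nH(\omega)$.

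For $\ell\in\mathbb Z$, let $Q_\ell$ project onto the eigenvalues of $\zeta$ in $(2^{-e-\ell-1},2^{-e-\ell}]$. Put $\nu(\ell)=\operatorname{Tr}Q_\ell\zeta$. This distribution does not depend on $i$.

Now fix $\rho=\rho_i$. Let $\Pi_A,\Pi_B,\Pi_E$ project onto the eigenvalues of the corresponding $n$-fold marginals that lie between $2^{-n(H+\eta)}$ and $2^{-n(H-\eta)}$, where $H$ is the entropy of that marginal. Put
$$\psi'=\Pi_A\psi_\rho^{\otimes n},\qquad\Psi'=(\Pi_B\otimes\Pi_E)\Psi_\rho^{\otimes n}.$$
By the Chernoff bound, these projections change the vectors by at most $2^{-\gamma_0n}$ for large $n$. The constant $\gamma_0>0$ is uniform in $\rho$, since $\operatorname{Tr}\sigma^{1/2}$ is bounded in fixed dimension.

If $1-\epsilon\le2^{-\gamma_0n/2}$, the theorem holds. Otherwise, (13) shows that the change remains negligible after applying $L$.

*Step 4: Two cuts.* Define
$$x_\ell=Q_\ell L\Psi',\qquad y_t=W(\psi'\otimes\varphi_t).$$
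In cut I, the reference $R^n$ is on Bob's side. In cut II, it is on Alice's side. By (12),
$$\|y_t\|^{\rm I}_\infty\le2^{-(t+nH(R)-n\eta)/2},\qquad\|y_t\|^{\rm II}_1\le\mu(t)\,2^{(t+1+nC)/2}. \tag{14}$$
We also have $\sum_\ell x_\ell=L\Psi'$, $\|x_\ell\|^2\le\nu(\ell)$, and
$$\|x_\ell\|^{\rm I}_1\le\nu(\ell)\,2^{(\ell+1+nH(E)+n\eta)/2},\qquad\|x_\ell\|^{\rm II}_\infty\le2^{-(\ell+nH(B)-2n\eta)/2}. \tag{15}$$

For feedback simulation, these follow from $x_\ell=\Psi'\otimes Q_\ell\beta$. The vector $\Psi'$ has Schmidt rank at most $2^{n(H(E)+\eta)}$ across cut I. Its squared Schmidt coefficients across cut II are at most $2^{-n(H(B)-\eta)}$.

For non-feedback simulation, the marginals of $\Psi'$ obey
$$\Psi'^{E^n}\le\omega^{\otimes n},$$
$$\Psi'^{R^nE^n}\le2^{-n(H(B)-\eta)}I\otimes\Pi_E\le2^{-n(H(B)-H(E)-2\eta)}I\otimes\omega^{\otimes n}.$$
Applying the completely positive map $\operatorname{Tr}_{Z_B}L(\cdot)L^\dagger$ turns $\omega^{\otimes n}$ into $\zeta$ and preserves these inequalities. Compressing by $Q_\ell$ then gives the stated bounds.

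Combining (14) and (15), and writing $s=t-\ell$,
$$|\langle x_\ell,y_t\rangle|\le2^{1/2+n\eta}\min\Big\{\nu(\ell)\,2^{(nH(B|R)-s)/2},\ \ \mu(t)\,2^{(s+nC-nH(B))/2}\Big\}.$$
Let
$$\tilde J_\rho=\big[\,n(H(B)-C-3\eta),\ n(H(B|R)+3\eta)\,\big].$$
Use the first bound for $s$ above the right endpoint, and the second for $s$ below the left endpoint. Summing geometric series shows that the terms with $s\notin\tilde J_\rho$ total $O(2^{-n\eta/2})$. This estimate does not depend on the number of levels.

*Step 5: Minimax.* The overlap in (13) is the $q$-average of the overlaps for the individual $\rho_i$. Lemma 11 therefore gives
$$\sqrt{1-\epsilon}\le\sum_iq_i\,f_{\tilde J_{\rho_i}}(\mu,\nu)+\text{negligible}. \tag{16}$$
Both $\mu$ and $\nu$ live on $\mathbb Z$, so $f_J(\mu,\nu)$ depends on $J$ only through $J\cap\mathbb Z$. Choose the $\rho_i$ to represent all the finitely many sets $\tilde J_\rho\cap\mathbb Z$ that occur in the class.

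For each $q$, some $\nu$ satisfies (16). The function $f_J(\mu,\nu)$ is concave in $\nu$, because $F$ is jointly concave and $\mu\ominus J$ is convex. By the minimax theorem, we may replace the sum in (16) by $\sup_\nu\min_if_{\tilde J_{\rho_i}}(\mu,\nu)$, with $\nu$ ranging over distributions on $\mathbb Z$.

Finally, $\tilde J_\rho$ is the translate of $nJ_\rho(C+6\eta)$ by $-n(C+3\eta)$, and the class was arbitrary. Properties (T1) and (T2) give
$$1-\epsilon\le P_n(C+7\eta,\mu_\varphi)+\text{negligible}.\qquad∎$$

## V. Resource tradeoffs

### A. The staircase

*Proof of Theorem 4.* The spectrum is a point mass at 0. By Cauchy–Schwarz, $f_J(\mu,\nu)^2=\nu(-J)$.

Let $C>C_E$, and suppose that the largest number of pairwise disjoint windows in a class is $k$. Every $\nu$ gives mass at most $1/k$ to one of those windows, after scaling and reflection.

Conversely, there are $k$ points that meet every window in the class. For a finite family of windows, take the least right endpoint, remove the windows containing it, and repeat. The windows whose endpoints were taken are disjoint, so at most $k$ points are used. Compactness extends this to the whole class. The uniform distribution on these points gives each window mass at least $1/k$.

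Hence $P_n(C,\mu)=1/k(C)$ for every $n$, and (a) follows from Theorem 3.

Some class has two disjoint windows exactly when $C<C_*$. Three disjoint windows would force the middle one to have length less than $C_*-C$. This is impossible if $C-C_E\ge C_*-C$. Also $P_n=0$ for $C<C_E$, since some window is empty. These facts and the monotonicity of $P_n$ give (b).

For (c), work at $C=C_E$. The window of a capacity-achieving input $\rho_*$ in the given class is a single point $x$. Since $C_*>C_E$, the class contains an input $\rho$ whose window lies strictly on one side of $x$.

Classes are convex, $H(B)$ is concave, and $H(B|R)=-H(B|E)$ is convex. So the windows of $(1-p)\rho_*+p\rho$ stay strictly on that side for $p>0$. They shrink to $x$ as $p\to0$, so infinitely many of them are pairwise disjoint. Any finite number of these remain disjoint when $C$ is raised slightly. ∎

### B. States that support the QRST

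*Proof of Theorem 5.* Clearly (a) implies (b).

Assume (c). Fix a channel and $C>C_E$, and put $\delta=(C-C_E)/2$. The windows at rate $C-\delta$ have length at least $\delta$. Translate them together into a bounded subset of $(0,\infty)$. Each then contains one of finitely many intervals $[i\delta/2,(i+1)\delta/2]$ with $i\ge1$. Taking $\nu=\mu_n$ in (2) gives $P_n(C-\delta,\mu_n)\to1$, and Theorem 3(a) gives (a).

Assume (b). Fix a small $z>0$. Theorem 3(c) gives $P_n(2+z^2,\mu_n)\to1$. Use (3) with $d=2$, and the bound $h(\frac12+z)\ge1-4z^2$. At rate $2+z^2$, the windows of $\rho_{1/2}$ and $\rho_{1/2+z}$ satisfy
$$J=\tfrac32+[0,z^2],\qquad J'\subseteq\tfrac32+z+[-4z^2,5z^2].$$
So there are $\nu_n\in\mu_n\ominus nJ$ and $\nu_n'\in\mu_n\ominus nJ'$ with $\|\nu_n-\nu_n'\|_1\to0$.

Bayes' rule gives a $(-nJ)$-kernel taking $\nu_n$ to $\mu_n$; extend it arbitrarily outside the support of $\nu_n$. Apply it after the kernel taking $\mu_n$ to $\nu'_n$. The composite is an $n[z-5z^2,z+5z^2]$-kernel that changes $\mu_n$ by $o(1)$ in $\ell_1$ norm.

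Given $0<x<y$, take $z=(x+y)/(2N)$ for a large fixed integer $N$, and iterate this kernel $N$ times. The change in $\mu_n$ is still $o(1)$. The displacement lies in
$$n\,\tfrac{x+y}2\,[1-5z,\,1+5z]\subseteq[nx,ny].$$
This is (c). ∎

### C. Limited spread and tensor powers

Write $\mu+g$ for the translate of $\mu$ by $g$.

**Lemma 12.** *Let $C_E<C<C_*$, $\Delta=C_*-C$ and $T\sim\mu$.*

*(a) For every nonincreasing $u:\mathbb R\to[0,\infty]$,*
$$2P_n(C,\mu)-1\le\tfrac12\,\mathbb E\big[u(T)+1/u(T-n\Delta)\big].$$

*(b) If $n\Delta\le g\le n(C-C_E)$, then $2P_n(C,\mu)-1\ge F(\mu,\mu+g)$.*

*Proof.* For any two distributions $\nu_1,\nu_2$, elementary geometry of unit vectors gives
$$\max_\nu\min_{i=1,2}F(\nu,\nu_i)^2=\tfrac12\big(1+F(\nu_1,\nu_2)\big). \tag{17}$$
The maximum is attained at $\sqrt\nu\propto\sqrt{\nu_1}+\sqrt{\nu_2}$.

Some class has two windows separated by a gap $\Delta$. After a common translation, the corresponding $\nu_1$ and $\nu_2$ are the laws of variables $X_1\ge T$ and $X_2\le T-n\Delta$. Since
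$$F(\nu_1,\nu_2)\le\tfrac12\,\mathbb E[u(X_1)+1/u(X_2)],$$
part (a) follows.

For (b), let $x$ be the least right endpoint of the scaled windows in a class. Every left endpoint is at most $x+n\Delta$, and every window has length at least $g$. So each window contains $x$ or $x+g$. Apply (17) to the two corresponding translates of $\mu$. ∎

*Proof of Theorem 6(a).* Let $\delta>0$ be small. If $\varphi$ has spread at most $nS$, then after translation $T\in[0,n(S+\delta)]$, except with probability $2^{-n\delta}$. By (T3), we may ignore the exception.

Put $g=n(\Delta-\delta)$ and $\alpha=\pi/(m+2)$. For small $\delta$ we have $n(S+\delta)<(m+1)g$. Define
$$u(y)=\frac{\sin((i+2)\alpha)}{\sin((i+1)\alpha)}\qquad\text{for }y\in[ig,(i+1)g),\ \ 0\le i\le m.$$
Set $u=\infty$ to the left of these intervals and $u=0$ to the right. This function is nonincreasing, and
$$u(T)+1/u(T-g)=2\cos\alpha.$$
Lemma 12(a) at rate $C+\delta$ gives $P_n\le\cos^2(\alpha/2)+o(1)$. The lower bound now follows from Theorem 3(c).

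For the upper bounds, take positive integers $N,g$ with $Ng\le n(S-\delta)$. Let $w$ be the distribution on $\{0,g,\dots,Ng\}$ with
$$w(ig)\propto\sin^2\frac{(i+1)\pi}{N+2},\qquad\text{so that}\qquad F(w,w+g)=\cos\frac\pi{N+2}.$$
Consider the state
$$\sum_t\sqrt{w(t)}\,|t,t\rangle|\Phi_{2^t}\rangle. \tag{18}$$
For large $n$, its spread is at most $nS$. Its spectrum is $w$ with each atom moved by $O(\log n)$. By (T2) and Theorem 3(a), its error is at most $1-P_n(C-2\delta,w)+o(1)$. Put $\Delta'=\Delta+2\delta$.

If $C$ is high and $S/\Delta$ is not an integer, take $N=m$ and $g=\lceil n\Delta'\rceil$. Lemma 12(b) gives error at most $\sin^2(\alpha/2)+o(1)$. When $m=0$, the same argument applies with $w$ a point mass.

In general, take $g=1$ and $N=\lfloor n(S-\delta)\rfloor$. All the scaled windows in a class meet a single interval of length $n\Delta'$. Each therefore contains an integer within $n\Delta'/2+2$ of a fixed integer $x$. Take $\nu=w-x$. For integer $s$, the triangle inequality gives
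$$1-F(w,w+s)^2\le\big\|\sqrt w-\sqrt{w+s}\big\|_2^2\le\frac{\pi^2s^2}{(N+2)^2}.$$
So the error is at most $\big(\pi\Delta'/(2(S-\delta))\big)^2+o(1)$. Let $\delta\to0$. ∎

*Proof of Theorem 6(b).* The variable $(T-\mathbb ET)/n$ converges to a centered Gaussian of variance $\tau V$, and so does its moment generating function. Put $\Delta'=\Delta-\delta$, and apply Lemma 12(a) at rate $C+\delta$ with
$$u(y)=\exp\Big[-\vartheta\Big(\frac{y-\mathbb ET}n+\frac{\Delta'}2\Big)\Big],\qquad\vartheta=\frac{\Delta'}{2\tau V}.$$
Its right-hand side tends to $e^{-\Delta'^2/(8\tau V)}$. Letting $\delta\to0$ gives the lower bound.

For high $C$, put $\Delta'=\Delta+2\delta$. Round $T-\mathbb ET$ down to a multiple of $n\Delta'/N$, where $N\ge2\Delta'/\delta$ is a fixed integer. By (T2), this costs at most $\delta$ in rate. Measured in lattice steps, the rounded law converges in $\ell_1$ to a rounded Gaussian.

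Rounding does not decrease $F$, so the fidelity of this limit with its translate by $N$ steps is at least $e^{-\Delta'^2/(8\tau V)}$. Apply Lemma 12(b) at rate $C-2\delta$ and Theorem 3(a), and let $\delta\to0$. ∎

### D. The number of messages

*Proof of Theorem 7.* In (a), Bob's message cannot affect his own output, so Theorem 4 applies.

In (b), purify Bob's message as in Section IV-B. If the initial ebits have Schmidt rank $D$, the resulting pure state has Schmidt rank at most $2^{nS}D$. Its largest squared Schmidt coefficient is at most $1/D$. So its spread is at most $nS$, and the rest of the protocol is a one-message simulation with this state. This gives the lower bound.

Conversely, one message from Bob prepares the state (18). Starting from $Ng$ ebits, he creates the two copies of $t$ locally and teleports one. In the same message he destroys $Ng-t$ ebits as in Section III-E. This takes $Ng+O(\log n)\le nS$ cbits, so the upper bounds of Theorem 6(a) also hold.

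Part (c) follows from Theorem 3(b,c) at total rate $C+S$, since $P_n=1/k$ for ebits. ∎

## VI. Conclusion

For simulation at linear communication rates, with free ebits, a pure entangled resource is described by its spectrum at resolution $o(n)$. A channel is described by its windows and their grouping into classes. The optimal error is the solution of a transport problem between these two objects.

For ebits, this error changes in steps. The rate (1) is the step from $0$ to $\frac12$ whenever it exceeds the capacity. For feedback simulation, the further steps then accumulate at $C_E$, where the error reaches 1.

Several questions remain. Theorem 3 allows a small change of rate, so it does not describe the error at a step, where terms of order $\sqrt n$ should matter. In the lower half of the interval $(C_E,C_*)$, we have bounded the errors in Theorem 6 but not evaluated them in closed form. We also have no corresponding formula for mixed resource states.

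## References

[1] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, "The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels," *IEEE Trans. Inf. Theory* 60, 2014. arXiv:0912.5537.

[2] M. Berta, M. Christandl and R. Renner, "The quantum reverse Shannon theorem based on one-shot information theory," *Commun. Math. Phys.* 306, 2011. arXiv:0912.3805.

[3] W. van Dam and P. Hayden, "Universal entanglement transformations without communication," *Phys. Rev. A* 67, 2003. arXiv:quant-ph/0201041.

[4] K. Li and Y. Yao, "Reliable simulation of quantum channels: the error exponent." arXiv:2112.04475.

[5] "Second-order duality of entanglement-assisted quantum channel coding and simulation," 2026. arXiv:2612.24957.

[6] "Quantum channel simulation: exact strong converse exponent and an explicit uniform protocol," 2026. arXiv:2612.39065.

[7] P. Hayden and A. Winter, "On the communication cost of entanglement transformations," *Phys. Rev. A* 67, 2003. arXiv:quant-ph/0204092.

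[8] F. Leditzky, D. Leung, V. Siddhu, G. Smith and J. A. Smolin, "The platypus of the quantum channel zoo," *IEEE Trans. Inf. Theory* 69, 2023. arXiv:2202.08380.

[9] A. W. Harrow and H.-K. Lo, "A tight lower bound on the classical communication cost of entanglement dilution," *IEEE Trans. Inf. Theory* 50, 2004. arXiv:quant-ph/0204096.

[10] A. W. Harrow, "Entanglement spread and clean resource inequalities," 2009. arXiv:0909.1557.

[11] M. Coudron and A. W. Harrow, "Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion," 2019. arXiv:1902.07699.

[12] D. Leung, B. Toner and J. Watrous, "Coherent state exchange in multi-prover quantum interactive proof systems." arXiv:0804.4118.

[13] E. Zanoni, T. Theurer and G. Gour, "Complete characterization of entanglement embezzlement." arXiv:2303.17749.

[14] L. van Luijk, A. Stottmeister, R. F. Werner and H. Wilming, "Embezzlement of entanglement, quantum fields, and the classification of von Neumann algebras." arXiv:2401.07299.

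[15] M. Christandl, R. König and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.* 102, 2009. arXiv:0809.3019.

[16] C. H. Bennett, P. Hayden, D. W. Leung, P. W. Shor and A. Winter, "Remote preparation of quantum states," *IEEE Trans. Inf. Theory* 51, 2005. arXiv:quant-ph/0307100.

[17] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," *IEEE Trans. Inf. Theory* 55, 2009.

[18] M. Liero, A. Mielke and G. Savaré, "Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures," *Invent. Math.* 211, 2018.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.* 12, 2012, Theorem 1.4. arXiv:1004.4389.
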